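# Data-Driven Optimization with Clipped Kernel Weights: A Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the kernel objective prediction method of Bertsimas and Koduri (2022) converges to when its negative weights are set to zero, as they are in practice. We take a Gaussian kernel of fixed bandwidth and $d\ge2$ covariates whose density $p$ has Gaussian or polynomial tails. The clipped weights do not concentrate at the observed covariate $x^0$. They converge to the density proportional to $\sqrt{p(x)}\,|x-x^0|^{-(d+1)/2}$, for an explicit Euclidean norm. For smooth scalar problems with Gaussian covariates, the method is therefore asymptotically optimal only if the optimal decision ignores the covariates. For $d=1$ the clipped objective is consistent, but its error is of order $1/\log\log(1/\lambda)$, where $\lambda$ is the regularization weight.

*Key words*: data-driven optimization, prescriptive analytics, kernel ridge regression, negative weights, equivalent kernel

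## 1. Introduction

Many operational decisions come down to solving

$$\min_{z\in\mathcal Z}\ h(z,x^0),\qquad h(z,x)=\mathbb E[c(z;y)\mid x].\tag{1}$$

Here $c$ is a known cost, $y$ is uncertain, and $x^0\in\mathbb R^d$ is the covariate observed before deciding. The distribution of $(x,y)$ is known only through independent samples $\{(x^i,y^i)\}_{i=1}^n$. For a newsvendor, $z$ is the order quantity, $y$ is the demand, and $x$ might record the weather and the news.

The objective prediction method of Bertsimas and Koduri (2022) regresses $c(z;y)$ on $x$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $K$. The resulting estimate of $h(z,x^0)$ is $\sum_iw_i\,c(z;y^i)$, where

$$w=(\widehat K+\lambda nI)^{-1}K(X,x^0),\qquad \widehat K_{ij}=K(x^i,x^j),\quad K(X,x^0)_i=K(x^i,x^0).\tag{2}$$

Negative weights can make this estimate nonconvex in $z$. Bertsimas and Koduri report that the negative weights are tiny in their experiments, which use the Gaussian kernel, and they discard them. Write $w_i^\pm=\max(\pm w_i,0)$. Up to a normalization that does not affect the decision, the implemented method minimizes

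$$h_n^+(z)=\frac{\sum_iw_i^+\,c(z;y^i)}{\sum_iw_i^+}.\tag{3}$$

We call this the *clipped method*. Their guarantees concern the weights before clipping, and so leave open a basic question: which problem does the clipped method solve as the data grow?

### 1.1. Our Approach

We show that for $d\ge2$ it solves

$$\min_{z\in\mathcal Z}\ \int h(z,x)\,\frac{\sqrt{p(x)}}{|x-x^0|_A^{(d+1)/2}}\,dx,\tag{4}$$

where $|v|_A^2=v^TAv$ for an explicit matrix $A$. For isotropic Gaussian covariates, and for covariates with polynomial tails, $A$ is a multiple of the identity. In these cases (4) depends on neither the bandwidth nor the rate at which $\lambda$ vanishes.

The intuition is as follows. Regression with the Gaussian kernel acts as a sharp low-pass filter, with cutoff $R$ of order $\sqrt{\log(1/\lambda)}$. At distance $r$ from $x^0$, the weights oscillate with frequency $R$ and with an envelope proportional to $r^{-(d+1)/2}$. Distant observations have little influence only because their weights cancel.

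Clipping removes the cancellation, and the shell of radius $r$ then receives mass proportional to $r^{(d-3)/2}dr$. For $d=1$ this diverges logarithmically at zero, so the nearby observations barely prevail. For $d\ge2$ it is integrable, and they do not. The factor $\sqrt p$ comes from factoring $p$ into an analytic function and its conjugate along every line through $x^0$.

Section 2 discusses earlier work, and Section 3 introduces the equivalent kernel. Section 4 gives the limit law for the weights, and Section 5 draws its consequences for decisions. Section 6 treats other kernels, and Section 7 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature Review

One body of work solves (1) by reweighting historical costs. Bertsimas and Kallus (2020) prove asymptotic optimality for several local weighting schemes. The work closest to ours is Hong, Huang, and Li (2026). For covariates on a cube, they prove that nonnegative weights depending only on the covariates have worst-case regret at least of order $n^{-4/(d+4)}$. They also observe numerically that clipping removes much of the advantage of (2) in high dimension. Their bound tends to zero, so it does not decide whether the clipped method is consistent. Resetting negative weights is also an old practice in kriging (Deutsch 1996).

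A second body of work describes the weights (2) through an equivalent kernel. For splines this kernel is local (Silverman 1984, Nychka 1995). For the Gaussian kernel and a constant density, Sollich and Williams (2005) derive the low-pass approximation on which the intuition above rests. The Hermite expansion of the Gaussian kernel under a Gaussian density is standard (Rasmussen and Williams 2006, Section 4.3).

Our tools come from a third body of work, in harmonic analysis. The growth rate $R^{(d-1)/2}$ of spherical Lebesgue constants is classical (see Liflyand 2006). Factoring a weight to find the asymptotics of orthogonal polynomials is the method of Szegő (1975). Multidimensional Szegő theorems for determinants are due to Widom (1960) and Guillemin and Okikiolu (1997). Our error estimate is in the spirit of Prager and Synge (1947).

### 2.1. Contributions

To our knowledge, this paper gives the first limit theorem for clipped kernel ridge weights and the first proof that the clipped method is inconsistent. The earlier lower bound concerns a worst case and vanishes with $n$. We identify the exact limit for each instance, and show that the loss persists for every nontrivial instance in a broad class.

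We also give a rigorous description of the Gaussian equivalent kernel far from $x^0$ for nonconstant densities. No smoothness of the density is needed except at $x^0$ itself.

## 3. Overview of Equivalent Kernels

Let $\|u\|_P^2=\int u^2p\,dx$.

**Definition 1.** The *equivalent kernel* at $x^0$ is the unique $g\in\mathcal H$ such that

$$\lambda\langle g,u\rangle_{\mathcal H}+\int gu\,p\,dx=u(x^0)\qquad\text{for all }u\in\mathcal H.\tag{5}$$

The next result has two parts. The first lets us verify a guess for $g$, and the second lets us replace $w_i$ by $g(x^i)/n$.

**PROPOSITION 1 (Approximating the weights).** *Let $K$ be a bounded continuous kernel.*

*(a) If $f\in\mathcal H$ and $\|W/p\|_P<\infty$, then*

$$\|g-f\|_P\le\|W/p-f\|_P+\lambda^{1/2}\|f\|_{\mathcal H}+\lambda^{-1/2}\sup_{\|u\|_{\mathcal H}\le1}\Big|u(x^0)-\int uW\,dx\Big|.\tag{6}$$

*(b) If $\phi(x,y)$ has a finite fourth moment and $\bar\phi(x)=\mathbb E[\phi\mid x]$, then*

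$$\sum_iw_i^\pm\phi(x^i,y^i)=\int g^\pm\bar\phi\,p\,dx+O_{\mathbb P}\Big(\|g\|_P\big[(n\lambda)^{-1/2}+n^{-1/4}\big]\Big).$$

*The implied constant depends on $K$ only through $\sup_xK(x,x)$.*

## 4. Limit of the Clipped Weights

We assume the following.

1. The covariate density is $p(x)=\rho(x)\exp\{-\frac12(x-m)^TS(x-m)\}$ on $\mathbb R^d$. The matrix $S$ is positive semidefinite, and both $\rho$ and $1/\rho$ are bounded by a polynomial.
2. For some $\sigma>1/2$, we have $\rho(x)-\rho(x^0)=O(|x-x^0|^\sigma)$ as $x\to x^0$.
3. The kernel is $K(x,x')=\exp(-\gamma|x-x'|^2)$, with $\gamma>0$ fixed.
4. As $n\to\infty$, $\lambda\to0$ and $n\lambda/\sqrt{\log n}\to\infty$.

Condition 1 covers every nondegenerate Gaussian distribution. With $S=0$, it also covers Student distributions, their products, and their finite mixtures. Condition 4 allows $\lambda=n^{-a}$ for every $0<a<1$.

Let $A$ have the same eigenvectors as $S$, with each eigenvalue $s_j$ of $S$ replaced by

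$$4\gamma\,\frac{\sinh\tau_j}{\tau_j},\qquad\text{where }\tau_j\ge0\text{ solves }\cosh\tau_j=1+\frac{s_j}{4\gamma}.$$

Here and below, expressions at $\tau_j=0$ are defined by continuity. Let $L=\log(1/\lambda)$.

**PROPOSITION 2 (Limit law for the weights).** *Assume Conditions 1–4. Let $\phi(x,y)$ have a finite fourth moment, and let $\bar\phi(x)=\mathbb E[\phi\mid x]$ be bounded near $x^0$. If $d=1$, assume also that $\bar\phi(x)=O(|x-x^0|)$ near $x^0$. Then, for either sign and in probability,*

$$L^{-(d-1)/4}\sum_iw_i^\pm\phi(x^i,y^i)\ \longrightarrow\ \frac{2\sqrt{\det A}}{\pi(2\pi)^{(d+1)/2}}\int\bar\phi(x)\sqrt{\frac{p(x)}{p(x^0)}}\ \frac{dx}{|x-x^0|_A^{(d+1)/2}}.\tag{7}$$

*Moreover, if $d=1$, then $\sum_iw_i^\pm=\pi^{-2}\log L+O_{\mathbb P}(1)$.*

The proof is in Sections EC.2 and EC.3. It applies (6) to a function $f$ whose frequencies lie below the cutoff and a function $W$ that reproduces all frequencies up to the cutoff. The factorization of $p$ makes $W$ close to $pf$.

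In every dimension, the total negative weight diverges and its ratio to the total positive weight tends to one. The negative weights therefore cannot remain negligible as the data grow.

## 5. Limit of the Clipped Decisions

For $d\ge2$, let $\mu_{x^0}$ be the probability measure with density proportional to $\sqrt{p(x)}\,|x-x^0|_A^{-(d+1)/2}$, and let

$$h^+(z,x^0)=\int h(z,x)\,\mu_{x^0}(dx).$$

Let $\widehat z_n$ minimize (3). We call the clipped method *asymptotically optimal at $x^0$* if $h(\widehat z_n,x^0)\to\min_zh(z,x^0)$ in probability.

### 5.1. Asymptotic Optimality

**PROPOSITION 3 (Limit of the clipped objective).** *Assume Conditions 1–4 and the following.*

5. *The set $\mathcal Z$ is compact, $|c(z;y)|\le B(y)$, and $|c(z;y)-c(z';y)|\le B(y)|z-z'|$.*
6. *$\mathbb E[B(y)^4]<\infty$, and $\mathbb E[B(y)\mid x]$ is bounded near $x^0$.*

*(a) If $d\ge2$, then $\sup_z|h_n^+(z)-h^+(z,x^0)|\to0$ in probability. Hence the distance from $\widehat z_n$ to the solution set of (4) tends to zero in probability.*

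*(b) Suppose $d=1$ and each $h(z,\cdot)$ is Lipschitz near $x^0$. Then the clipped method is asymptotically optimal at $x^0$, and for every $z$, in probability,*

$$\log\log(1/\lambda)\,\big[h_n^+(z)-h(z,x^0)\big]\ \longrightarrow\ \int\frac{h(z,x)-h(z,x^0)}{|x-x^0|}\sqrt{\frac{p(x)}{p(x^0)}}\,dx.$$

Thus, even with one covariate, the error in the objective decays no faster than $1/\log\log n$ unless the last integral vanishes. With more covariates, one might hope that (1) and (4) still have the same solution. For smooth scalar problems this happens only in the trivial case.

**COROLLARY 1 (Failure for every nontrivial instance).** *Let $d\ge2$, let $S$ be positive definite, and let Conditions 1–6 hold at every $x^0$ with $B$ constant. Suppose $\mathcal Z$ is an interval and each $h(\cdot,x)$ is convex and differentiable, with a unique minimizer $z^*(x)$ in the interior of $\mathcal Z$. If the clipped method is asymptotically optimal at almost every $x^0$, then $z^*$ is constant almost everywhere.*

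The corollary applies, for example, to a newsvendor whose demand has a positive conditional density on $\mathcal Z=[0,1]$. The failure is caused by clipping. With $\lambda=n^{-1/5}$, say, the unclipped regression is consistent in $L^2(p)$ for each $z$ (Steinwart and Christmann 2008, Chapter 9).

### 5.2. Effect of Covariate Dimension

Bertsimas and Koduri measure a decision rule by its *relative cost*. This is the fraction it closes of the gap between the sample average approximation and the optimal rule. With unlimited data, the sample average approximation is the best constant decision. For the linear model we can evaluate this measure.

**COROLLARY 2 (Relative cost with unlimited data).** *Assume Conditions 3 and 4. Let $d\ge2$, $x\sim N(0,I_d)$, and $y=\beta^Tx+\varepsilon$. Here $\beta\neq0$, and $\varepsilon$ is independent of $x$, with mean zero and a finite fourth moment. Let $c(z;y)=(z-y)^2$ and $\mathcal Z=\mathbb R$.*

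*Then $\widehat z_n\to\bar u(x^0)\,\beta^Tx^0$ in probability, where $\bar u(x^0)$ is the mean of the density on $(0,1)$ proportional to*

$$u^{(d-3)/4}(1-u)^{(d-5)/4}e^{-u|x^0|^2/4}.\tag{8}$$

*In particular, $0<\bar u(x^0)\le\frac{d+1}{2d}$. As $d\to\infty$, the relative cost of the limiting rule tends to $(\sqrt5-1)/2\approx0.618$.*

Clipping therefore removes at least a quarter of every linear effect. In high dimension it forfeits about 38% of the value of the covariates, even with unlimited data.

## 6. Extensions

### 6.1. Other Radial Kernels and Shrinking Bandwidths

Consider a kernel $K(x,x')=\int k(|\xi|)e^{i\xi^T(x-x')}d\xi$, where $k$ is positive, continuous, and continuously differentiable for large arguments. The effect of clipping depends on $\kappa=\lim_{s\to\infty}-k'(s)/k(s)$, which measures the sharpness of the cutoff.

**PROPOSITION 4 (Dependence on the kernel).** *Let $d\ge2$. Assume Conditions 1, 2, 5, and 6 with $S=0$, and suppose that $\lambda\to0$ and $n\lambda/\log n\to\infty$.*

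*(a) Proposition 3(a) holds with $A=I$ for every kernel with $\kappa=\infty$. It also holds for Gaussian kernels with parameters $\gamma_n$ such that $\inf_n\gamma_n>0$ and $\gamma_n=o(L)$.*

*(b) Suppose $0<\kappa<\infty$. There is a constant $C$ such that, for every small $t>0$ and with probability tending to one,*

$$\sum_{i:\,|x^i-x^0|\le t}w_i^+\ \le\ Ct^{(d-1)/2}\sum_iw_i^+.$$

*(c) Let $K$ be the Matérn kernel with $k(s)=(1+s^2)^{-j}$ for an integer $j>d/2$, so that $\kappa=0$. If $n\lambda^2\to\infty$ and each $h(z,\cdot)$ is continuous at $x^0$, then the clipped method is asymptotically optimal at $x^0$.*

Part (b) covers the kernel $(1+|x-x'|^2)^{-(d+1)/2}$, and it rules out asymptotic optimality in general. For example, a newsvendor whose demand is positive only for covariates close to $x^0$ would order nothing. Part (c) is a version of the known locality of splines. We include it to show that a change of kernel repairs the method.

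### 6.2. Polynomial Kernels

Bertsimas and Koduri state their optimality result for polynomial kernels of growing degree on a compact set. Clipping is inconsistent for these kernels too, and compactness does not help.

**PROPOSITION 5 (Polynomial kernels).** *Let $d\ge2$ and $K(x,x')=(1+x^Tx')^N$. Assume Conditions 5 and 6. First let $n\to\infty$ with $\lambda\to0$, and then let $N\to\infty$.*

*(a) Under Conditions 1 and 2 with $S$ positive definite, $h_n^+(z)$ converges to $h^+(z,x^0)$ with $A=S$.*

*(b) Suppose instead that $x$ is uniform on the unit sphere of $\mathbb R^{d+1}$, that $x^0$ lies on the sphere, and that $B$ is constant. Then $h_n^+(z)$ converges to the average of $h(z,\cdot)$ under the density proportional to $|x-x^0|^{-(d+1)/2}|x+x^0|^{-(d-1)/2}$.*

## 7. Conclusion

We asked which problem the objective prediction method solves once its negative weights are discarded. In Section 4 we found the limit of the clipped weights. In Section 5 we showed that, with two or more covariates, the method solves (4) in place of (1). In Section 6 we showed that the failure extends to other kernels with a sharp spectral cutoff, and that Matérn kernels of integer order avoid it.

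Our results are asymptotic, and we do not claim that they predict the loss at a given sample size. We have not treated supports with a boundary, such as the cube. Nor have we treated rapidly shrinking bandwidths, which turn (2) into a local method.

## References

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Science* 66(3):1025–1044.

Bertsimas D, Koduri N (2022) Data-driven optimization: A reproducing kernel Hilbert space approach. *Operations Research* 70(1):454–471.

Deutsch CV (1996) Correcting for negative weights in ordinary kriging. *Computers & Geosciences* 22(7):765–773.

Guillemin V, Okikiolu K (1997) Spectral asymptotics of Toeplitz operators on Zoll manifolds. *Journal of Functional Analysis* 146:496–516.

Hong LJ, Huang W, Li X (2026) Contextual decision making: Predictive or generative. arXiv:2610.32584.

Liflyand ER (2006) Lebesgue constants of multiple Fourier series. *Online Journal of Analytic Combinatorics* 1.

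Nychka D (1995) Splines as local smoothers. *Annals of Statistics* 23(4):1175–1197.

Prager W, Synge JL (1947) Approximations in elasticity based on the concept of function space. *Quarterly of Applied Mathematics* 5:241–269.

Rasmussen CE, Williams CKI (2006) *Gaussian Processes for Machine Learning* (MIT Press).

Silverman BW (1984) Spline smoothing: The equivalent variable kernel method. *Annals of Statistics* 12(3):898–916.

Sogge CD (1993) *Fourier Integrals in Classical Analysis* (Cambridge University Press).

Sollich P, Williams CKI (2005) Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems 17*.

Steinwart I, Christmann A (2008) *Support Vector Machines* (Springer).

Szegő G (1975) *Orthogonal Polynomials* (American Mathematical Society), 4th edition.

Widom H (1960) A theorem on translation kernels in $n$ dimensions. *Transactions of the American Mathematical Society* 94:170–180.

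---

# Electronic Companion

## EC.1. Proof of Proposition 1

(a) Let $u=g-f$. By (5),

$$\lambda\|u\|_{\mathcal H}^2+\|u\|_P^2=\Big[u(x^0)-\int uW\Big]+\int u\,(W-pf)-\lambda\langle f,u\rangle_{\mathcal H}.$$

The right side is at most $(\lambda\|u\|_{\mathcal H}^2+\|u\|_P^2)^{1/2}$ times the right side of (6).

(b) Define operators on $\mathcal H$ by $Tu=\mathbb E[u(x)K(x,\cdot)]$ and $\widehat Tu=\frac1n\sum_iu(x^i)K(x^i,\cdot)$. Then $g=(T+\lambda)^{-1}K(x^0,\cdot)$. Let $\widehat g=(\widehat T+\lambda)^{-1}K(x^0,\cdot)$. Evaluating $(\widehat T+\lambda)\widehat g=K(x^0,\cdot)$ at the sample points gives $w_i=\widehat g(x^i)/n$.

We have $\widehat g-g=(\widehat T+\lambda)^{-1}(T-\widehat T)g$ and $\|\widehat T^{1/2}(\widehat T+\lambda)^{-1}\|^2\le1/(4\lambda)$. Therefore

$$\mathbb E\,\frac1n\sum_i(\widehat g-g)(x^i)^2\le\frac{\mathbb E\|(T-\widehat T)g\|_{\mathcal H}^2}{4\lambda}\le\frac{\|g\|_P^2\sup_xK(x,x)}{4n\lambda}.$$

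By the Cauchy–Schwarz inequality, replacing $w_i^\pm$ by $g(x^i)^\pm/n$ changes the sum by $O_{\mathbb P}(\|g\|_P(n\lambda)^{-1/2})$.

It remains to compare $\frac1n\sum_ig(x^i)^\pm\phi(x^i,y^i)$ with its mean. The part with $|\phi|\le n^{1/4}$ has standard deviation at most $n^{-1/4}\|g\|_P$. The remaining part has expected absolute value at most $n^{-1/4}\|g\|_P(\mathbb E\phi^4)^{1/2}$. ∎

## EC.2. Three Lemmas

**Normalization.** We work in an eigenbasis of $S$ and change variables by $x\mapsto A^{1/2}(x-x^0)$. We transform the kernel accordingly, so the weights are unchanged. Let $\nu_j=\tau_j/2$. After renaming $p$, $\rho$, and $m$, we have $x^0=0$ and

$$p=p(0)\,\rho\,q^2,\qquad\rho(0)=q(0)=1,$$

where $q$ is a multiple of $\exp\{-\frac12\sum_j\nu_j\tanh(\nu_j)(x_j-m_j)^2\}$. The kernel becomes $\exp\{-\sum_j\frac{\nu_j}{2\sinh2\nu_j}(x_j-x_j')^2\}$.

Let $V=\sum_j\nu_j^2(x_j-m_j)^2$, $Q_0=-\Delta$, and $Q=Q_0+V$. Mehler's formula states that $e^{-tQ}$ has the integral kernel

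$$\prod_j\sqrt{\frac{\nu_j}{2\pi\sinh2\nu_jt}}\,\exp\Big\{-\frac{\nu_j(x_j-x_j')^2}{2\sinh2\nu_jt}-\frac{\nu_j\tanh\nu_jt}{2}\big[(x_j-m_j)^2+(x_j'-m_j)^2\big]\Big\}.$$

Thus $q(x)K(x,x')q(x')$ is a constant multiple of the kernel of $e^{-Q}$. Writing $\|\cdot\|_2$ for the norm of $L^2(dx)$, we conclude that for a constant $c_0>0$,

$$q\mathcal H=e^{-Q/2}L^2(dx),\qquad\|u\|_{\mathcal H}=c_0\|e^{Q/2}(qu)\|_2.\tag{EC.1}$$

### EC.2.1. Factorization Along Lines

An *amplitude* is a function

$$a(r,\theta)=\int\alpha(s,\theta)e^{irs}ds,\qquad(r,\theta)\in\mathbb R\times\mathbb S^{d-1},$$

such that $\alpha$ is smooth and compactly supported, $\alpha(s,-\theta)=\overline{\alpha(s,\theta)}$, and $a(0,\theta)=1$. It is *lower* if $\alpha$ is supported in $s<0$, and *upper* if $\alpha$ is supported in $s>0$. With $\rho$ evaluated at $r\theta$, define

$$J_\theta(a,b)=\int_{\mathbb R}\frac{|b-\rho a|^2+(|b|-\sqrt\rho)^2}{\rho\,r^2}\,dr,\qquad J(a,b)=\int_{\mathbb S^{d-1}}J_\theta(a,b)\,d\theta.$$

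**LEMMA EC.1.** *The infimum of $J(a,b)$ over lower amplitudes $a$ and upper amplitudes $b$ is zero.*

*Proof.* Let $\mathcal A$ be the convex set of pairs $(a,b)$ of functions of $r$ alone, equal to one at zero, whose Fourier transforms lie in $C_c^\infty(-\infty,0)$ and $C_c^\infty(0,\infty)$, respectively. We first show that $\inf_{\mathcal A}J_\theta=0$ for each $\theta$.

For $0<\eta<1$, let $\rho_\eta(r)=1$ on $[-\eta,\eta]$ and $\rho_\eta(r)=\rho(r\theta)$ elsewhere. In the upper half-plane, define the outer function

$$D(\zeta)=\exp\Big\{\frac1{2\pi i}\int\Big(\frac1{t-\zeta}-\frac1t\Big)\log\rho_\eta(t)\,dt\Big\}.$$

It extends analytically near zero, and $D(0)=1$. The function $\log|D|^2$ is the Poisson integral of $\log\rho_\eta$. Hence $|D|^2=\rho_\eta$ almost everywhere on $\mathbb R$, and $|D(\zeta)|^{\pm1}\le C|\zeta+i|^C$ by Condition 1.

Fix $\chi(r)=\int\chi_0(s)e^{irs}ds$ with $\chi_0\in C_c^\infty(1,2)$ and $\chi(0)=1$. Let

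$$b(r)=D(r)\chi(\eta r),\qquad a(r)=\overline{D(r)^{-1}\chi(\eta r)}.$$

The functions $D(\zeta)^{\pm1}\chi(\eta\zeta)e^{-i\eta\zeta}$ decay faster than every power in the upper half-plane. By the Paley–Wiener theorem, $b$ has its frequencies in $[\eta,\infty)$ and $a$ has its frequencies in $(-\infty,-\eta]$.

We have $|b|=\sqrt{\rho_\eta}\,|\chi(\eta r)|$ and $|b-\rho a|=\rho_\eta^{-1/2}|\rho_\eta\chi(\eta r)-\rho\,\overline{\chi(\eta r)}|$. The ratio $\rho_\eta/\rho$ is bounded above and below, uniformly in $\eta$. So, by Condition 2,

$$J_\theta(a,b)\le C\int_{-\eta}^{\eta}\frac{(\rho-1)^2}{r^2}dr+C\int\frac{|\chi(\eta r)-1|^2}{r^2}dr=O(\eta^{2\sigma-1}+\eta).$$

Now convolve $a$ and $b$ with a Schwartz approximate identity whose Fourier transform has compact support, and divide each by its value at zero. The resulting pairs lie in $\mathcal A$. They converge to $(a,b)$ in $C^1$ near zero and in every polynomially weighted $L^2$ space. Their values of $J_\theta$ therefore converge, which proves $\inf_{\mathcal A}J_\theta=0$.

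Next we combine the directions. Each $J_\theta$ is continuous on $\mathcal A$ in the Schwartz topology, in which $\mathcal A$ has a dense sequence. On the convex hull of finitely many pairs, $J_\theta$ is bounded uniformly in $\theta$.

Fix $\epsilon>0$. To each $\theta$ in a half-sphere, assign the first pair in the dense sequence with $J_\theta<\epsilon$. Where the index of that pair exceeds a large number, use the first pair of the sequence instead. Assign to $-\theta$ the reflected pair $(\overline{a(-r)},\overline{b(-r)})\in\mathcal A$, which has the same value of the functional. This gives a measurable assignment with finitely many values and $J\le C_d\,\epsilon$.

For $d\ge2$, smooth the assignment in $\theta$ by a nonnegative rotation-invariant approximate identity. This preserves the symmetry and produces amplitudes. By dominated convergence, it changes $J$ by an arbitrarily small amount. ∎

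### EC.2.2. Spherical Waves

For an amplitude $a$ and large $R$, let $M_a(s,\theta)=\int_s^\infty\alpha(t,\theta)\,dt$ and

$$\Phi_a(x)=(2\pi)^{-d}\int M_a\big(|\xi|-R,\ \xi/|\xi|\big)\,e^{ix^T\xi}\,d\xi.$$

This is a real Schwartz function. We write $x=r\theta$ with $r>0$, and set $c_d=2(2\pi)^{-(d+1)/2}$.

**LEMMA EC.2.** *Let $a$ and $b$ be amplitudes. For each fixed $x\ne0$, as $R\to\infty$,*

$$\Phi_a(x)=c_dR^{(d-1)/2}r^{-(d+1)/2}\Big(\operatorname{Re}\big[e^{i(Rr-(d+1)\pi/4)}a(r,\theta)\big]+o(1)\Big).\tag{EC.2}$$

*For every $l$, uniformly in $x$ and large $R$,*

$$r|\Phi_a(x)|+|\Phi_a(x)-\Phi_b(x)|\le C_l\,(R/r)^{(d-1)/2}(1+r)^{-l}.\tag{EC.3}$$

*Proof.* For $v\in C_c^\infty(\mathbb R\times\mathbb S^{d-1})$, let

$$I[v](r\theta)=(2\pi)^{-d}\iint v(s,\varphi)\,e^{i(R+s)r\theta^T\varphi}(R+s)^{d-1}\,d\varphi\,ds.$$

We use stationary phase on the sphere (Sogge 1993, Section 1.2), which is an identity when $d=1$. For $t\ge1$,

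$$\int v(s,\varphi)e^{it\theta^T\varphi}d\varphi=\sum_\pm e^{\pm it}G_\pm(s,\theta,t),$$

where $\partial_s^j\partial_t^lG_\pm=O(t^{-(d-1)/2-l})$ uniformly, and

$$G_\pm=(2\pi/t)^{(d-1)/2}\big[e^{\mp i(d-1)\pi/4}v(s,\pm\theta)+O(1/t)\big].$$

Substituting $t=(R+s)r$ gives, for fixed $x\neq0$,

$$I[v]=\frac{c_d}2\Big(\frac Rr\Big)^{\frac{d-1}2}\Big[\sum_\pm e^{\pm i(Rr-(d-1)\pi/4)}\int v(s,\pm\theta)e^{\pm irs}ds+o(1)\Big].\tag{EC.4}$$

For $Rr\ge2$, integration by parts in $s$ gives $|I[v]|\le C_l(R/r)^{(d-1)/2}(1+r)^{-l}$. For $Rr<2$, the same bound follows from $|I[v]|\le CR^{d-1}$.

Take an amplitude $a_0$ whose $\alpha_0$ is real and independent of $\theta$. Then

$$\Phi_a-\Phi_{a_0}=I[M_a-M_{a_0}],\qquad r\,\Phi_{a_0}(r\theta)=-i\sum_j\theta_j\,I[\alpha_0(s)\varphi_j](r\theta),$$

where the second identity follows by integrating by parts in $\xi$. These identities give (EC.3). They also give (EC.2), by (EC.4) and the formula $\int(M_a-M_{a_0})e^{irs}ds=(a-a_0)/(ir)$. ∎

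### EC.2.3. Smooth Spectral Cutoffs

The next lemma lets us treat frequency cutoffs as spectral cutoffs for $Q$. For $R\ge1$, define

$$\|v\|_{(l)}=\sum_{|\mathbf j|+|\mathbf k|\le l}\|x^{\mathbf j}(\partial/R)^{\mathbf k}v\|_2.$$

The Fourier transform of $\Phi_a$ is supported in $|\xi|\le2R$, and each of its derivatives is bounded uniformly in $R$. Hence $\|\Phi_a\|_{(l)}=O(R^{d/2})$.

For a function $F$, write $F[Q]=F((Q-R^2)/R)$. Let $\delta$ be the point mass at zero. A function of $Q$ is applied to $\delta$ by factoring out $e^{-Q/R^2}$, which maps $\delta$ into $L^2$.

**LEMMA EC.3.** *Let $F$ be smooth, equal to one near $-\infty$, and equal to zero near $+\infty$. If $v=\Phi_a$ or $v=\delta$, then for every $l$,*

$$\|(F[Q]-F[Q_0])v\|_{(l)}=O(R^{d/2-1}).$$

*Proof.* Conjugation by $e^{itQ}$ maps

$$x_j-m_j\ \mapsto\ (x_j-m_j)\cos2\nu_jt\pm i\,\frac{\sin2\nu_jt}{\nu_j}\,\partial_j,\qquad\partial_j\ \mapsto\ (\cos2\nu_jt)\,\partial_j\pm i\nu_j(x_j-m_j)\sin2\nu_jt.$$

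Hence $\|e^{itQ}v\|_{(l)}\le C(1+R|t|)^l\|v\|_{(l)}$ for Schwartz $v$, and the same holds for $Q_0$. Duhamel's formula $e^{itQ}-e^{itQ_0}=i\int_0^te^{i(t-t')Q}Ve^{it'Q_0}dt'$ then gives

$$\|(e^{itQ}-e^{itQ_0})v\|_{(l)}\le C|t|(1+R|t|)^{2l+2}\|v\|_{(l+2)}.$$

By Fourier inversion, every Schwartz function $G$ on $\mathbb R$ satisfies

$$\|(G[Q]-G[Q_0])v\|_{(l)}\le\frac CR\,\|v\|_{(l+2)}\int|t\,\widehat G(t)|(1+|t|)^{2l+2}dt.\tag{EC.5}$$

For $v=\Phi_a$, take $G(s)=F(s)-F(s+2R)$. For large $R$ it equals $F$ on $[-R,\infty)$, so $G[Q]=F[Q]$ and $G[Q_0]=F[Q_0]$. Since $|t\widehat G(t)|\le2|\widehat{F'}(t)|$, the claim follows.

For $v=\delta$, take $G(s)=e^{1+s/R}F(s)$. Since $G'-G/R=e^{1+s/R}F'$, the integral in (EC.5) is bounded uniformly in $R$. Let $v_1=e^{-Q/R^2}\delta$ and $v_0=e^{-Q_0/R^2}\delta$. Then

$$(F[Q]-F[Q_0])\delta=(G[Q]-G[Q_0])v_1+G[Q_0](v_1-v_0).$$

By Mehler's formula, $R^{-d}v_1(x/R)$ is a Gaussian function whose coefficients are smooth in $1/R$. At $1/R=0$ it equals $R^{-d}v_0(x/R)=(4\pi)^{-d/2}e^{-|x|^2/4}$. Thus $\|v_1\|_{(l)}=O(R^{d/2})$ and $\|v_1-v_0\|_{(l)}=O(R^{d/2-1})$ for all $l$.

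The first term is now controlled by (EC.5). For the second, $G[Q_0]$ is a Fourier multiplier with each derivative bounded uniformly in $R$, so it is uniformly bounded in $\|\cdot\|_{(l)}$. ∎

## EC.3. Proof of Proposition 2

Let $R=\sqrt L$. Fix a lower amplitude $a$ and an upper amplitude $b$. Write $\psi=\Phi_a$, $\omega=\Phi_b$, and $J=J(a,b)$.

*Step 1: The equivalent kernel.* We show that, for a constant $C_0$ independent of $a$ and $b$,

$$\limsup_{R\to\infty}R^{-(d-1)/2}\,\|g-q\omega/p\|_P\le C_0\sqrt J.\tag{EC.6}$$

By (EC.3),

$$|\omega-\rho\psi|\le|\omega-\psi|+|1-\rho||\psi|\le C_lR^{(d-1)/2}(r+|1-\rho|)\,r^{-(d+1)/2}(1+r)^{-l}.$$

For large $l$, the right side is square integrable against $dx/\rho$ by Conditions 1 and 2. Thus (EC.2) and the reverse Fatou lemma give

$$\limsup_{R\to\infty}R^{1-d}\int\frac{(\omega-\rho\psi)^2}{\rho}\,dx\le c_d^2J.\tag{EC.7}$$

For some $\epsilon>0$, the transform $\widehat\psi$ vanishes on $|\xi|\ge R-\epsilon$, and $\widehat\omega=1$ on $|\xi|\le R+\epsilon$. Choose smooth functions $F_\pm$ with values in $[0,1]$. Let $F_-$ fall from one to zero on $[-\epsilon,-\epsilon/2]$, and let $F_+$ do so on $[\epsilon/2,\epsilon]$. Then $F_-[Q_0]\psi=\psi$ and $F_+[Q_0](\delta-\omega)=0$. Define

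$$\widetilde\psi=F_-[Q]\psi,\qquad\widetilde\omega=\omega+F_+[Q](\delta-\omega).$$

By Lemma EC.3, $\widetilde\psi-\psi$ and $\widetilde\omega-\omega$ are $o(R^{(d-1)/2})$ in every polynomially weighted $L^2$ norm.

We apply (6) with $f=\widetilde\psi/(p(0)q)$ and $W=q\widetilde\omega$. The square of its first term is $p(0)^{-1}\int(\widetilde\omega-\rho\widetilde\psi)^2/\rho$, which is controlled by (EC.7). By (EC.1), its second term is at most

$$C\|e^{(Q-R^2)/2}F_-[Q]\psi\|_2\le Ce^{-\epsilon R/4}R^{d/2}.$$

For the third term, $u(0)-\int uW$ is the pairing of $qu$ with $\delta-\widetilde\omega=(1-F_+[Q])(\delta-\omega)$. By (EC.1), this term is at most

$$C\|e^{-(Q-R^2)/2}(1-F_+[Q])(\delta-\omega)\|_2\le Ce^{-\epsilon R/4}\|e^{-Q/R^2}(\delta-\omega)\|_2\le Ce^{-\epsilon R/4}R^{d/2}.$$

The triangle inequality through $f$ and $W/p$ now gives (EC.6). In particular, $\|g\|_P=O(R^{d/2})$.

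*Step 2: Averaging the oscillation.* For large $l$, the function $q|\bar\phi|\,r^{-(d+1)/2}(1+r)^{-l}$ is integrable. Near zero this follows from the assumptions on $\bar\phi$. At infinity it follows from $\|\bar\phi\|_P<\infty$ and Condition 1. Dominated convergence therefore lets us replace $\omega$ by its leading term (EC.2) in $R^{-(d-1)/2}\int q\,\omega^\pm\bar\phi$.

The function $(\cos t)^\pm$ has an absolutely convergent Fourier series with constant term $1/\pi$. We apply the Riemann–Lebesgue lemma in $r$ to the other terms and obtain

$$R^{-(d-1)/2}\int q\,\omega^\pm\bar\phi\,dx\ \longrightarrow\ \frac{c_d}\pi\int q\,|b|\,\bar\phi\,r^{-(d+1)/2}dx.\tag{EC.8}$$

The Cauchy–Schwarz inequality gives the two bounds

$$\Big|\int(pg^\pm-q\omega^\pm)\bar\phi\,dx\Big|\le\|\bar\phi\|_P\,\|g-q\omega/p\|_P,$$

$$\int q\,\big||b|-\sqrt\rho\big|\,|\bar\phi|\,r^{-(d+1)/2}dx\le\|\bar\phi\|_P\sqrt{J/p(0)}.$$

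By Lemma EC.1, $J$ can be made arbitrarily small. Since $q\sqrt\rho=\sqrt{p/p(0)}$, it follows that

$$R^{-(d-1)/2}\int g^\pm\bar\phi\,p\,dx\ \longrightarrow\ \frac{c_d}\pi\int\bar\phi\,\sqrt{p/p(0)}\ r^{-(d+1)/2}dx.\tag{EC.9}$$

*Step 3: Sampling.* Condition 4 gives $R\le\sqrt{\log n}$ for large $n$, and $R/(n\lambda)\to0$. The error in Proposition 1(b) is therefore $o_{\mathbb P}(R^{(d-1)/2})$. Undoing the change of variables in (EC.9) gives (7).

*Step 4: Total mass for $d=1$.* Fix any $a$ and $b$. The transform $\widehat\omega$ differs from the indicator of $[-R,R]$ by $O(1)$ in $L^1$. Hence $\omega(x)=\sin(Rx)/(\pi x)+O(1)$, uniformly in $x$. The function $q$ is bounded and equals $1+O(|x|)$ near zero. Using (EC.6), and (EC.3) for $|x|>1$, we find

$$\int g^\pm p\,dx=2\int_0^1\frac{(\sin Rr)^\pm}{\pi r}\,dr+O(1)=\frac2{\pi^2}\log R+O(1).$$

Proposition 1(b) with $\phi=1$ completes the proof. ∎

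## EC.4. Proofs for Section 5

**Proof of Proposition 3.** (a) Apply (7) to $\phi=c(z;y)$ and to $\phi=1$. This gives convergence for each $z$. The Lipschitz constant of $h_n^+$ is at most $\sum_iw_i^+B(y^i)/\sum_iw_i^+$, which is $O_{\mathbb P}(1)$ by (7). A finite net of $\mathcal Z$ then gives uniform convergence. The claim about minimizers follows by compactness.

(b) Apply (7) to $\phi=c(z;y)-h(z,x^0)$, and divide by $\sum_iw_i^+=\pi^{-2}\log L+O_{\mathbb P}(1)$. This gives the stated limit.

For uniform convergence, let $M$ bound $\mathbb E[B\mid x]$ near $x^0$, and apply (7) to $\phi=B(y)-\min(\mathbb E[B\mid x],M)$. Its conditional mean vanishes near $x^0$. The Lipschitz constant of $h_n^+$ is therefore at most $M+o_{\mathbb P}(1)$, and we conclude as in (a). ∎

**Proof of Corollary 1.** Asymptotic optimality at $x^0$ implies $\widehat z_n\to z^*(x^0)$ in probability. By Proposition 3(a), $z^*(x^0)$ then minimizes $h^+(\cdot,x^0)$. Let $\bar z$ be the essential supremum of $z^*$. Choose points $x_l$ at which the method is asymptotically optimal, with $z^*(x_l)\to\bar z$.

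Along a subsequence, $\mu_{x_l}$ converges in total variation to a measure $\mu$ with a positive density. If $x_l\to x_\infty$, the limit is $\mu_{x_\infty}$. If $|x_l|\to\infty$, the Gaussian decay of $p$ gives

$$\big(|x_l|_A/|x-x_l|_A\big)^{(d+1)/2}\sqrt{p(x)}\ \to\ \sqrt{p(x)}\quad\text{in }L^1(dx),$$

so the limit has density proportional to $\sqrt p$.

It follows that $\bar z$ minimizes $\int h(\cdot,x)\,\mu(dx)$. Since $\bar z>\min\mathcal Z$, the left derivative $\int\partial_zh(\bar z,x)\,\mu(dx)$ is at most zero. The integrand is nonnegative almost everywhere, and it is positive wherever $z^*(x)<\bar z$. Hence $z^*=\bar z$ almost everywhere. ∎

**Proof of Corollary 2.** Here $\widehat z_n=\sum_iw_i^+y^i/\sum_iw_i^+$, which by (7) converges to $\beta^T\int x\,\mu_{x^0}(dx)$. The density of $\mu_{x^0}$ is proportional to

$$\int_0^\infty t^{(d-3)/4}\exp\Big\{-\frac{|x|^2}4-\frac{t|x-x^0|^2}4\Big\}\,dt.$$

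Complete the square and substitute $u=t/(1+t)$. This shows that $\mu_{x^0}$ is the mixture of $N(ux^0,2(1-u)I)$ with mixing density (8). Its mean is $\bar u(x^0)x^0$.

The density (8) is the $\mathrm{Beta}(\frac{d+1}4,\frac{d-1}4)$ density times a nonincreasing function. Hence $\bar u\le(d+1)/(2d)$.

The best constant decision has excess cost $|\beta|^2$. By rotational symmetry, the limiting rule has excess cost $|\beta|^2\,\mathbb E[(1-\bar u(x))^2|x|^2/d]$. As $d\to\infty$, $|x|^2/d\to1$ in $L^1$. By Laplace's method, (8) then concentrates at the unique maximizer of $\log u+\log(1-u)-u$, which is $u_*=(3-\sqrt5)/2$. The relative cost therefore tends to $1-(1-u_*)^2=(\sqrt5-1)/2$. ∎

## EC.5. Proofs for Section 6

**Proof of Proposition 4.** Translate so that $x^0=0$, without rescaling. Then $q=1$ and $\rho=p/p(0)$.

For (a) and (b), let $R$ be the large solution of $k(R)=\lambda$. Then $R\to\infty$ and $R=O(L)$. Apply (6) with $f=\psi/p(0)$ and $W=\omega$. The first term is controlled by (EC.7). By Plancherel's theorem, the squares of the other two terms sum to at most

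$$C\int_0^R\frac{k(R)}{k(s)}s^{d-1}ds+C\int_R^\infty\frac{k(s)}{k(R)}s^{d-1}ds.\tag{EC.10}$$

For any $0<\kappa'<\kappa$, both ratios are at most $e^{-\kappa'|s-R|}$ once $s$ exceeds a fixed $s_0$. The range $s\le s_0$ contributes $O(\lambda)$. Thus (EC.10) is at most $C(1/\kappa+o(1))R^{d-1}$.

For the Gaussian kernels in (a), $k(s)=(4\pi\gamma_n)^{-d/2}e^{-s^2/(4\gamma_n)}$ and $R^2\sim4\gamma_nL$. Both ratios are at most $e^{-R|s-R|/(4\gamma_n)}$. Since $R/\gamma_n\to\infty$, (EC.10) is $o(R^{d-1})$.

In all these cases $\|g\|_P=O(R^{d/2})$, $R=O(\log n)$, and $R/(n\lambda)\to0$. The sampling error is therefore $o_{\mathbb P}(R^{(d-1)/2})$.

(a) We have shown (EC.6). Step 2 of Section EC.3 and the proof of Proposition 3(a) apply without change.

(b) Fix any pair of lower and upper amplitudes. We have shown that $\|g-\omega/p\|_P=O(R^{(d-1)/2})$. Let $\phi$ be the indicator of $|x|\le t$, so that $\|\phi\|_P=O(t^{d/2})$. Since $b(0,\theta)=1$, (EC.8) shows that the upper and lower limits of

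$$R^{-(d-1)/2}\int_{|x|\le t}g^+p\,dx$$

are both $c_1t^{(d-1)/2}+O(t^{d/2})$, for a constant $c_1>0$. One small fixed value of $t$ bounds the total clipped weight from below. The upper bound for general small $t$ then gives the claim.

(c) Here $\mathcal H$ is the Sobolev space $H^j(\mathbb R^d)$, with $\|u\|_{\mathcal H}^2=\sum_{|\mathbf k|\le j}c_{\mathbf k}\|\partial^{\mathbf k}u\|_2^2$ for positive constants $c_{\mathbf k}$. Let

$$\mathcal E(t)=\int_{|x|>t}\Big(\lambda\sum_{\mathbf k}c_{\mathbf k}|\partial^{\mathbf k}g|^2+pg^2\Big)dx.$$

By (5), $\mathcal E(0)=g(0)\le C/\lambda$. Fix $0<t<t'$, and let $U=\{t<|x|<t'\}$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes for $|x|\le t$ and equals one for $|x|\ge t'$. Using $u=\chi g$ in (5), and then Sobolev interpolation on $U$, we obtain

$$\mathcal E(t')\le C\lambda\|g\|_{H^j(U)}\|g\|_{H^{j-1}(U)}\le C\lambda\|g\|_{H^j(U)}^{2-1/j}\|g\|_{L^2(U)}^{1/j}\le C\lambda^{1/(2j)}\mathcal E(t).$$

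Iterating over $2j+1$ consecutive annuli shows that $\mathcal E(t)\to0$ for every $t>0$.

Since $p>0$, the operator $T$ is injective, so $\lambda g\to0$ in $\mathcal H$. Take a smooth bump $u$ in (5) with $0\le u\le1=u(0)$. This gives $\int g^+p\ge1-o(1)$. Also,

$$\Big|\int g^+\bar\phi\,p\Big|\le\sup_{|x|\le t}|\bar\phi|\int g^+p+\mathcal E(t)^{1/2}\|\bar\phi\|_P.$$

The error in Proposition 1(b) vanishes because $\|g\|_P^2\le C/\lambda$ and $n\lambda^2\to\infty$. Taking $\phi=c(z;y)-h(z,0)$ gives $h_n^+(z)\to h(z,0)$. Taking $\phi=B(y)$ bounds the Lipschitz constant of $h_n^+$, so the convergence is uniform. ∎

**Proof of Proposition 5.** For fixed $N$, the space $\mathcal H$ consists of the polynomials of degree at most $N$, and $T$ is invertible on it. As $n\to\infty$, $\widehat g$ converges to $g_N=T^{-1}K(x^0,\cdot)$. This is the polynomial satisfying $\mathbb E[g_N(x)u(x)]=u(x^0)$ for all $u\in\mathcal H$. By the law of large numbers,

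$$h_n^+(z)\ \longrightarrow\ \mathbb E[g_N^+(x)h(z,x)]\big/\mathbb E[g_N^+(x)].$$

(a) Change variables by $x\mapsto(S/2)^{1/2}(x-x^0)$, so that $q$ is a multiple of $e^{-|x-m|^2/2}$. Let $Q=-\Delta+|x-m|^2$ and $R^2=2N+d$. The eigenfunctions of $Q$ are the Hermite functions, and $q\mathcal H$ is its spectral subspace for $[0,R^2]$.

Define $f$ and $W$ as in Step 1 of Section EC.3. Then $f\in\mathcal H$, and $\int uW=u(0)$ for all $u\in\mathcal H$. Hence $g_N$ is the orthogonal projection of $W/p$ onto $\mathcal H$ in $L^2(p)$, and $\|g_N-f\|_P\le\|W/p-f\|_P$. This gives (EC.6) for $g_N$, and (EC.9) follows as before.

(b) Write $x^Tx^0=\cos\vartheta$. By the addition theorem and the Christoffel–Darboux formula, $g_N$ is a positive multiple of the Jacobi polynomial $P_N^{(d/2,\,d/2-1)}(\cos\vartheta)$. Let

$$e(\vartheta)=(\sin\tfrac\vartheta2)^{-(d+1)/2}(\cos\tfrac\vartheta2)^{-(d-1)/2}.$$

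Szegő (1975, Theorems 8.21.8 and 7.32.2) shows that, for $0<\vartheta<\pi$,

$$\sqrt{\pi N}\,P_N^{(d/2,\,d/2-1)}(\cos\vartheta)=e(\vartheta)\cos\big((N+\tfrac d2)\vartheta-\tfrac{(d+1)\pi}4\big)+o(1),$$

and that the left side is at most $Ce(\vartheta)$ in absolute value. For $d\ge2$, the function $e$ is integrable on the sphere. Averaging the oscillation as in Step 2 of Section EC.3 gives the limiting density proportional to $e$. Since $|x-x^0|=2\sin(\vartheta/2)$ and $|x+x^0|=2\cos(\vartheta/2)$, this is the stated density. ∎
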